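# Optimal Second-Order Bounds on the Domain of Validity for Lyapunov–Schmidt Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Banavar and Bizyaeva recently certified a domain of validity for the Lyapunov–Schmidt reduction of a finite-dimensional $C^2$ system from its linearisation and three Hessian bounds. We determine the best conclusion that these data allow. Here validity means that the eliminated equations have a unique, nondegenerate solution over a product of Euclidean balls. We prove that a pair of radii is valid for every system with the given data exactly when it is valid for every such system whose eliminated equations are quadratic. This gives a necessary and sufficient criterion, decidable in polynomially many arithmetic operations. We also derive explicit bounds that use all the singular values of the Jacobian. They contain the published second-order bounds and the Kantorovich bounds with the same constants. They are optimal when the least nonzero singular value is repeated, and they always reach $\sqrt3/2$ of the optimal radius in the kernel and parameter directions. We evaluate them for Hopfield networks on regular bipartite graphs with a structured bias, and give a variant that also contains the published first-order bounds.

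**Highlights**

- The region of radii guaranteed by a linearisation and three Hessian bounds is characterised exactly.
- Quadratic maps are the worst case.
- Explicit bounds are optimal up to the sharp factor $\sqrt3/2$.
- The Kantorovich radius for the same data can be as small as half the optimal one, in the limit.
- One certificate contains both the first-order and the second-order bounds.

## 1. Introduction

Near a singular equilibrium of a parametrised dynamical system, the Lyapunov–Schmidt reduction solves the nondegenerate equations and leaves a small system on the kernel of the Jacobian [6]. Conclusions drawn from the small system apply only where this elimination is valid. The classical theory does not say how large that region is.

Explicit domains for the implicit function theorem go back to Holtzman [11] and were developed by Jindal, Chatterjee and Banavar [12]. They were transferred to the reduction in [8, 9] using first derivatives, and in [10] using Hessians. The last paper is our starting point. It certifies radii by one quadratic and one linear inequality, and observes that neither the first-order nor the second-order bounds contain the other. Kantorovich's majorant principle [13], in the form given by Korots and Zabreiko [14], already makes the linear inequality unnecessary. It has an affine-invariant version [3], and related solvability regions for quadratic equations appear in [4].

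These estimates all add two lengths: the displacement caused by the parameter and the displacement caused by the nonlinearity. The second is largest along the weakest singular direction of the Jacobian, while the first generally points elsewhere. Their sum is then unattainable, so sharpness for scalar equations does not settle what can be guaranteed for a given Jacobian.

This article settles that question for Euclidean norms, under the hypotheses of [10, Theorem 3.1]. The main result, Theorem 3.4, characterises the radii that are valid for all systems with a prescribed linearisation and prescribed Hessian bounds. Its central step shows that a degenerate solution of any such system forces a degenerate solution of a quadratic one. Theorem 3.3 gives explicit sufficient conditions, and Theorem 3.7 shows that they are exact in several cases and lose at most a factor $\sqrt3/2$ in general. The gain in radius over [10] is unbounded. The gain over the Kantorovich bound is at most a factor $2$, which is approached. It vanishes when the parameter acts along the weakest singular direction or has no first-order effect on the eliminated equations. Optimality always refers to the stated data, and a system with more structure may have a larger domain.

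The proofs use four known tools: a two-point inequality of Wells and Le Gruyer [17, 15], a norm-preserving matrix completion [2], Petersen's lemma [16], and an algorithm of Grigoriev and Pasechnik [7]. To our knowledge the extremality of quadratic maps and the resulting optimal region are new.

Section 2 fixes the setting and recalls the existing bounds. Section 3 contains the main results, and Section 4 applies them to Hopfield-like networks. Section 5 compares them with earlier bounds, and Section 6 gives an example showing that the constants are sharp. Auxiliary derivations are in Appendices A and B.

## 2. Background

### 2.1. Notation and Definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm of a linear or bilinear map. Frobenius norms are larger, so Hessian bounds in those norms may be used in every sufficient condition below. The open ball of radius $r$ about the origin is $\mathcal B(r)$, and $\mathbf e_1$ is the first coordinate vector. For symmetric matrices, $X\succ Y$ means that $X-Y$ is positive definite.

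### 2.2. Lyapunov–Schmidt reduction

Let $\dot x=\Phi(x,p)$, with $x\in\mathbb R^n$, $p\in\mathbb R^m$ and $\Phi$ of class $C^2$. Suppose that $\Phi(x_\star,p_\star)=0$ and that $J=D_x\Phi(x_\star,p_\star)$ has a kernel of dimension $q$, where $0<q<n$. Put $N=n-q$ and take a singular value decomposition

$$J=W\Sigma\bar V^\top,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_N),\qquad \sigma_1\ge\dots\ge\sigma_N>0 .$$

Let the columns of $V$ and $\bar W$ be orthonormal bases of $\ker J$ and $(\operatorname{range}J)^\perp$. With $u=(\alpha,p-p_\star)\in\mathbb R^{q+m}$ and $v\in\mathbb R^N$, the equations to be eliminated are $f(u,v)=0$, where

$$f(u,v):=W^\top\Phi(x_\star+V\alpha+\bar Vv,\;p).$$

At the singular point,

$$f(0,0)=0,\qquad D_vf(0,0)=\Sigma,\qquad D_uf(0,0)=G:=\begin{bmatrix}0& W^\top D_p\Phi(x_\star,p_\star)\end{bmatrix}. \tag{2.1}$$

Fix $R_\parallel,R_\perp>0$ such that $f$ is defined on $\Omega=\mathcal B(R_\parallel)\times\mathcal B(R_\perp)$, and constants such that

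$$\|D_u^2f\|\le K_{uu},\qquad \|D_uD_vf\|\le K_{uv},\qquad \|D_v^2f\|\le K_{vv}\qquad\text{on }\Omega. \tag{2.2}$$

Let $\mathcal F$ be the class of all $C^2$ maps $\Omega\to\mathbb R^N$ satisfying (2.1) and (2.2). Every $\tilde f\in\mathcal F$ comes from a system with the same linearisation as $\Phi$, namely $W\tilde f+\bar W\bar W^\top\Phi$.

We write $r$ and $s$ for the radii called $r_\parallel$ and $r_\perp$ in [10]. Throughout, $0<r<R_\parallel$ and $0<s<R_\perp$. The set $\{|u|\le r,\ |v|\le s\}$ is called the *cylinder*. A zero of $f$ is *singular* if $D_vf$ is not invertible there.

**Definition 2.1.** The pair $(r,s)$ is *valid for $f$* if, for every $|u|\le r$, the map $f(u,\cdot)$ has exactly one zero $\varphi(u)$ in $\{|v|\le s\}$, this zero is nonsingular, and $|\varphi(u)|<s$. The pair is *guaranteed* if it is valid for every $f\in\mathcal F$.

This is the conclusion of [12, Theorem 3.3], on which [10] rests, stated for closed balls (see Remark 3.8). For a valid pair, $\varphi$ is $C^2$ by the implicit function theorem. The equilibria in the cylinder then correspond one-to-one to the zeros of the reduced map $\bar W^\top\Phi(x_\star+V\alpha+\bar V\varphi(u),p)$.

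**Lemma 2.2.** *Suppose that, in the cylinder, $f$ has no singular zero, no zero with $|v|=s$, and no zero with $u=0$ other than $v=0$. Then $(r,s)$ is valid for $f$.*

*Proof.* The zero set in the cylinder is compact, and near each of its points it is a graph over $u$. The number of zeros above $u$ is therefore finite and locally constant on the connected set $|u|\le r$. It equals one at $u=0$. ∎

### 2.3. Existing Second-Order Bounds

Set $M_\parallel=\|G\|$, $M_\perp=1/\sigma_N$ and $\eta=\|\Sigma^{-1}G\|$, so that $\eta\le M_\perp M_\parallel$. Define

$$Q(r,s):=\tfrac12K_{uu}r^2+K_{uv}rs+\tfrac12K_{vv}s^2 .$$

Theorem 3.1 of [10] certifies the pairs satisfying

$$M_\perp\bigl(M_\parallel r+Q(r,s)\bigr)<s,\qquad K_{uv}r+K_{vv}s<\sigma_N. \tag{2.3}$$

The majorant principle [14, Theorem 1], applied to $v\mapsto v-\Sigma^{-1}f(u,v)$, needs only

$$P(r,s):=\eta r+M_\perp Q(r,s)-s<0. \tag{2.4}$$

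We call (2.4) the *Kantorovich bound*. It is implied by (2.3).

## 3. Optimal Second-Order Bounds on the Domain of Validity

The following function measures the combined displacement caused by the parameter and by a remainder of size $\varepsilon$:

$$\mathcal M(r,\varepsilon):=\max\bigl\{|\Sigma^{-1}(Gu+e)|:\ |u|\le r,\ |e|\le\varepsilon\bigr\},\qquad r,\varepsilon\ge0.$$

Let $\mathcal E=\ker(\Sigma-\sigma_NI)$. We call the data *aligned* if $|G^\top\Sigma^{-1}w|=\eta$ for some unit vector $w\in\mathcal E$. This holds if $G=0$ or $N=1$. For a scalar parameter it holds exactly when $W^\top D_p\Phi(x_\star,p_\star)\in\mathcal E$.

**Lemma 3.1.**

(a) *$\mathcal M$ is continuous, convex, positively homogeneous, and nondecreasing in each argument.*

(b) *It is given by the scalar minimisation*

$$\mathcal M(r,\varepsilon)^2=\inf_{0<\lambda<\sigma_N^2}\Bigl\{\frac{\varepsilon^2}{\lambda}+r^2\bigl\|G^\top(\Sigma^2-\lambda I)^{-1}G\bigr\|\Bigr\}. \tag{3.1}$$

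(c) *$\mathcal M(r,\varepsilon)^2-M_\perp^2\varepsilon^2$ is nondecreasing in $\varepsilon$. In particular, $\mathcal M(r,\varepsilon)^2\ge\eta^2r^2+M_\perp^2\varepsilon^2$.*

(d) *$\mathcal M(r,\varepsilon)\le\eta r+M_\perp\varepsilon$. Equality holds for aligned data. Otherwise the inequality is strict for all $r,\varepsilon>0$.*

The proof is in Appendix A. If $\sigma_1>\sigma_N$ and the columns of $G$ are multiples of $\mathbf e_1$, then (3.1) gives

$$\frac{\varepsilon^2}{\sigma_N^2}+\frac{M_\parallel^2r^2}{\sigma_1^2}\ \le\ \mathcal M(r,\varepsilon)^2\ \le\ \frac{\varepsilon^2}{\sigma_N^2}+\frac{M_\parallel^2r^2}{\sigma_1^2-\sigma_N^2}. \tag{3.2}$$

Thus, when $\sigma_1\gg\sigma_N$, the squares of the two displacements add. We replace $P$ by

$$F(r,s):=\mathcal M\bigl(r,Q(r,s)\bigr)-s .$$

By Lemma 3.1, $F\le P$, and $F$ is convex in $s$ and nondecreasing in $r$.

**Lemma 3.2.** *Let $f\in\mathcal F$. Every zero of $f$ with $|u|\le r$ satisfies $F(r,|v|)\ge0$. If $F(r,s)<0$, then*

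$$K_{uv}r+\tfrac12K_{vv}s<\sigma_N, \tag{3.3}$$

*and $(r,s)$ is valid for $f$ unless $f$ has a singular zero in the cylinder.*

*Proof.* Integrating from $(0,0)$ to $(u,0)$ and then to $(u,v)$ gives, for $|u|\le r$,

$$|f(u,v)-Gu-\Sigma v|\le Q(r,|v|),\qquad \|D_vf(u,v)-\Sigma\|\le K_{uv}r+K_{vv}|v|. \tag{3.4}$$

At a zero, the first inequality yields $|v|\le\mathcal M(r,Q(r,|v|))$, which is the first claim.

If $F(r,s)<0$, then $M_\perp Q(r,s)<s$ by Lemma 3.1(c), and (3.3) follows. There is no zero with $|v|=s$. A zero with $u=0$ and $|v|\le s$ satisfies $\sigma_N|v|\le\frac12K_{vv}|v|^2$, so $v=0$ by (3.3). Lemma 2.2 completes the proof. ∎

**Theorem 3.3 (explicit bounds).** *The pair $(r,s)$ is guaranteed if*

$$F(r,s)<0, \tag{3.5a}$$

$$F(r,s_0)<0\quad\text{and}\quad K_{uv}r+K_{vv}s_0<\sigma_N\qquad\text{for some }s_0>0. \tag{3.5b}$$

*Proof.* Replacing $s_0$ by $\min\{s_0,s\}$, we may assume $s_0\le s$. By convexity, $F(r,\cdot)<0$ on $[s_0,s]$. Every zero in the cylinder therefore has $|v|<s_0$. At such a point $\|D_vf-\Sigma\|<\sigma_N$ by (3.4), so the zero is nonsingular. Now apply Lemma 3.2. ∎

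### 3.1. Characterisation of the Optimal Bounds

Call $(u,v,e,E_1,E_2)$, with $e\in\mathbb R^N$ and $E_1,E_2\in\mathbb R^{N\times N}$, an *admissible tuple* if

$$|u|\le r,\quad |v|\le s,\quad |e|\le\tfrac12K_{uu}r^2,\quad \|E_1\|\le K_{uv}r,\quad \|E_2\|\le K_{vv}|v|.$$

**Theorem 3.4 (optimal bounds).** *The following statements are equivalent.*

(i) *The pair $(r,s)$ is guaranteed.*

(ii) *The pair $(r,s)$ is valid for every polynomial $f\in\mathcal F$ of degree at most two.*

(iii) *$F(r,s)<0$, and no admissible tuple satisfies*

$$Gu+e+\bigl(\Sigma+E_1+\tfrac12E_2\bigr)v=0,\qquad \det(\Sigma+E_1+E_2)=0. \tag{3.6}$$

The difficulty lies in the factor $\frac12$ in (3.6). For a general map, the value and the Jacobian at $v$ involve two different averages of the Hessian, whereas (3.6) uses a single matrix $E_2$. The next lemma shows that this extra freedom does not produce a singular zero any earlier.

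**Lemma 3.5.** *Let $K,s>0$, $B\in\mathbb R^{N\times N}$ and $y\in\mathbb R^N$ satisfy*

$$|Bw-\theta y|>\tfrac12Ks^2\qquad\text{for all }|w|=s,\ \theta\in[0,1]. \tag{3.7}$$

*Let $g$ be a $C^2$ map into $\mathbb R^N$, defined near the ball $|v|\le s$, with $g(0)=-y$, $Dg(0)=B$ and $\|D^2g\|\le K$ on that ball. Suppose that $g$ has a zero in the ball at which $Dg$ is singular. Then there are $\theta\in[0,1]$, $|v|\le s$ and a matrix $E$ with*

$$\|E\|\le K|v|,\qquad \bigl(B+\tfrac12E\bigr)v=\theta y,\qquad \det(B+E)=0 .$$

*Proof.* Dividing $g$ by $K$, we may assume $K=1$. Taking $\theta=0$ in (3.7) shows that $|Bw|>\frac12s|w|$ for all $w\ne0$. In particular, $B$ is invertible.

Let $\mathcal S$ be the compact set of triples $(\theta,v,\ell)$ with $\theta\in[0,1]$, $|v|\le s$, $|\ell|=1$ and

$$2|Bv-\theta y|\le|v|^2,\qquad |B^\top\ell|^2+2\bigl|\langle\ell,Bv-2\theta y\rangle\bigr|\le|v|^2. \tag{3.8}$$

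*Step 1: $\mathcal S$ is nonempty.* Let $g(v)=0$ and $Dg(v)^\top\ell=0$ with $|\ell|=1$. We show that $(1,v,\ell)\in\mathcal S$. The first inequality in (3.8) is Taylor's estimate. The second is the two-point inequality of [17, 15], which we derive here because the bound on $D^2g$ is only local.

Put $\gamma=\langle\ell,g\rangle$ and $a=B^\top\ell=\nabla\gamma(0)$. Since $\nabla\gamma(v)=0$, we have $|a|\le|v|$. Expanding $\gamma(z)$ about $0$ and about $v$ gives

$$|\gamma(0)+\langle a,z\rangle|\le\tfrac12\bigl(|z|^2+|z-v|^2\bigr)\qquad\text{for }|z|\le s .$$

The points $z=(v\pm a)/2$ lie in this ball. They give

$$\bigl|\tfrac12\langle\ell,Bv-2y\rangle\pm\tfrac12|a|^2\bigr|\le\tfrac14\bigl(|v|^2+|a|^2\bigr).$$

Choosing the sign that maximises the left side proves the claim.

*Step 2: a minimal triple.* Choose $(\theta,v,\ell)\in\mathcal S$ with $\theta$ least. Then $v\ne0$ because $B^\top\ell\neq0$, and $|v|<s$ by (3.7). Also $\theta>0$, since otherwise $|Bv|\le\frac12s|v|$. Write

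$$T=|v|^2,\qquad \rho=Bv-\theta y,\qquad \delta=\langle\ell,Bv-2\theta y\rangle .$$

We claim that $\ell$ can be chosen so that $\delta=0$ and $|B^\top\ell|\le|v|$. If $\delta=0$ already, this follows from (3.8). Otherwise, change the sign of $\ell$ if necessary so that $\delta>0$. Near our triple, (3.8) reads $h_1\le0$ and $h_2\le0$, where

$$h_1=2|Bv-\theta y|-|v|^2,\qquad h_2=|B^\top\ell|^2+2\langle\ell,Bv-2\theta y\rangle-|v|^2 .$$

If both functions were negative at a nearby point $(v',\ell')$, we could decrease $\theta$ without leaving $\mathcal S$. Hence, for this $\theta$, the function $\max\{h_1,h_2\}$ has a local minimum of value $0$ at $(v,\ell)$ on the product of $\mathbb R^N$ and the unit sphere.

If $h_1=0$, then $\rho\ne0$, so $h_1$ is smooth near the point. In that case $\xi:=2\rho/T$ is a unit vector and

$$Bv-2\theta y=T\xi-Bv. \tag{3.9}$$

At the local minimum, some convex combination of the gradients of the vanishing $h_i$ is zero. Let $\mu$ and $1-\mu$ be the weights of $h_1$ and $h_2$. The $v$-component of this condition is

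$$v=B^\top\bigl(\mu\xi+(1-\mu)\ell\bigr), \tag{3.10}$$

with the $\xi$ term absent when $\mu=0$. There are three cases.

If $\mu=0$, then $v=B^\top\ell$ and $h_2=0$. This forces $\delta=0$, a contradiction.

If $0<\mu<1$, then $h_1=h_2=0$. The $\ell$-component of the condition is $BB^\top\ell+Bv-2\theta y=\nu\ell$ for some scalar $\nu$. Pairing with $\ell$ and using $h_2=0$ gives $\nu=|B^\top\ell|^2+\delta=T-\delta$, so $0<\nu<T$. By (3.9),

$$T\xi-\nu\ell=B(v-B^\top\ell).$$

Pair this identity with $\mu\xi+(2-\mu)\ell$, whose image under $B^\top$ is $v+B^\top\ell$ by (3.10). The right side becomes $T-|B^\top\ell|^2=2\delta$. The left side becomes

$$2\delta-\bigl(1-\langle\xi,\ell\rangle\bigr)\bigl((2-\mu)T-\mu\nu\bigr).$$

The last factor is positive, so $\xi=\ell$. Then $v=B^\top\ell$ and $\delta=0$, again a contradiction.

Hence $\mu=1$ and $v=B^\top\xi$. Now $|B^\top\xi|=|v|$, and (3.9) gives $\langle\xi,Bv-2\theta y\rangle=T-T=0$. Replacing $\ell$ by $\xi$ proves the claim.

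*Step 3: the matrix.* The vectors $x=-2\rho$ and $z=-B^\top\ell$ satisfy $|x|\le|v|^2$, $|z|\le|v|$ and $\langle\ell,x\rangle-\langle z,v\rangle=-\delta=0$. Lemma B.1 provides $E$ with $\|E\|\le|v|$, $Ev=x$ and $E^\top\ell=z$. Thus $(B+\frac12E)v=\theta y$ and $(B+E)^\top\ell=0$. ∎

*Proof of Theorem 3.4.* Clearly (i) implies (ii).

Assume (ii). By Lemma B.2, each admissible tuple determines a quadratic $f\in\mathcal F$ and a point $(\hat u,v)$ of the cylinder at which

$$f=Gu+e+(\Sigma+E_1+\tfrac12E_2)v,\qquad D_vf=\Sigma+E_1+E_2 .$$

So no admissible tuple satisfies (3.6).

Suppose that $F(r,s)\ge0$. Scaling down a maximiser in the definition of $\mathcal M$ gives $|u|\le r$ and $|v|=s$ such that $\rho:=\Sigma v+Gu$ has $|\rho|\le Q(r,s)$. For any matrix $O$ with $\|O\|\le1$, the choice

$$e=\tfrac12K_{uu}r^2\,\frac{Ov}{|v|},\qquad E_1=K_{uv}r\,O,\qquad E_2=K_{vv}|v|\,O \tag{3.11}$$

is admissible and gives $e+E_1v+\frac12E_2v=Q(r,|v|)\,Ov/|v|$. Take $O=-\rho v^\top/(sQ(r,s))$, or $O=0$ if $Q(r,s)=0$. The resulting quadratic map has a zero with $|v|=s$, contrary to (ii). This proves (iii).

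Assume (iii), and suppose that $(r,s)$ is not valid for some $f\in\mathcal F$. By Lemma 3.2, $f(u,\cdot)$ has a singular zero in $|v|\le s$ for some $|u|\le r$. By (3.3) and (3.4), this requires $K_{vv}>0$. Write

$$f(u,0)=Gu+e=:-y,\qquad D_vf(u,0)=\Sigma+E_1=:B,$$

where $|e|\le\frac12K_{uu}r^2$ and $\|E_1\|\le K_{uv}r$.

Condition (3.7) holds with $K=K_{vv}$. Indeed, a violation would give $|\Sigma w+G(\theta u)|\le Q(r,s)$ with $|w|=s$, and hence $F(r,s)\ge0$. Lemma 3.5, applied to $f(u,\cdot)$, now yields $\theta$, $v$ and $E$. The tuple $(\theta u,v,\theta e,E_1,E)$ is admissible and satisfies (3.6), a contradiction. ∎

**Corollary 3.6.** *Suppose that $r$, $s$, the constants in (2.2) and the entries of $\Sigma$ and $G$ lie in a computable subring of $\mathbb R$. Then whether $(r,s)$ is guaranteed can be decided in $(n+m)^{O(1)}$ arithmetic operations.*

*Proof.* By [7, Theorem 1.2 and Corollary 1.6], real solvability of $j$ equations of degree at most two in $\nu$ unknowns over such a ring can be decided in $(2\nu)^{O(j)}$ operations. Inequalities become equations after adding squared slack variables.

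The condition $F(r,s)\ge0$ is the solvability of $|u|^2\le r^2$, $|v|^2=s^2$ and $|\Sigma v+Gu|^2\le Q(r,s)^2$.

For (3.6), introduce a unit left null vector $\ell$ and the unknowns $x_i=E_iv$ and $z_1=E_1^\top\ell$. Put $z_2=-\Sigma\ell-z_1$. By Lemma B.1, an admissible solution of (3.6) exists exactly when the following eleven quadratic constraints are solvable:

$$\begin{gathered}
T=|v|^2,\quad T\le s^2,\quad |u|^2\le r^2,\quad |\ell|^2=1,\quad |Gu+\Sigma v+x_1+\tfrac12x_2|^2\le\tfrac14K_{uu}^2r^4,\\
|x_1|^2\le K_{uv}^2r^2T,\quad |z_1|^2\le K_{uv}^2r^2,\quad |x_2|^2\le K_{vv}^2T^2,\quad |z_2|^2\le K_{vv}^2T,\\
\langle\ell,x_i\rangle=\langle z_i,v\rangle\quad(i=1,2).
\end{gathered}$$

The number of unknowns is $O(n+m)$. ∎

We do not claim that this algorithm is practical. The next result shows that little is lost by using (3.5) instead.

### 3.2. Sharpness of the Explicit Bounds

**Theorem 3.7.**

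(a) *If the data are aligned, or if $N\ge2$ and $\sigma_{N-1}=\sigma_N$, then $(r,s)$ is guaranteed if and only if it satisfies (3.5).*

(b) *For arbitrary data, if $(r,s)$ is guaranteed, then $(\frac{\sqrt3}2r,\,s)$ satisfies (3.5). No larger universal constant has this property.*

*Proof.* Let $(r,s)$ be guaranteed. Then $F(r,s)<0$ by Theorem 3.4.

(a) In view of Theorem 3.3, it remains to prove (3.5b). For aligned data $F=P$, so $P(r,0)\ge0>P(r,s)$. Apply the mean value theorem between $s$ and the last zero of $P(r,\cdot)$ before $s$. It gives $s_0$ with $P(r,s_0)<0$ and $\partial_sP(r,s_0)<0$, which is (3.5b).

Now let $\dim\mathcal E\ge2$, and suppose that (3.5b) fails. With (3.3), this gives $K_{uv}r<\sigma_N\le K_{uv}r+K_{vv}s$. So $s_1=(\sigma_N-K_{uv}r)/K_{vv}$ lies in $(0,s]$. Moreover $F(r,s_1)\ge0$, since otherwise a slightly smaller $s_0$ would satisfy (3.5b). Hence there are $|u|\le r$ and $|v|=s_1$ such that $\rho=\Sigma v+Gu$ has $|\rho|\le Q(r,s_1)$.

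If the $\mathcal E$-component of $Gu$ is nonzero, rotate the $\mathcal E$-component of $v$ to point opposite to it. This preserves $|v|$ and does not increase $|\rho|$. In either case the $\mathcal E$-components of $v$ and $\rho$ are now collinear, so some unit vector $w\in\mathcal E$ is orthogonal to both $v$ and $\rho$. The matrix

$$O=-\frac{\rho v^\top}{s_1Q(r,s_1)}-ww^\top$$

has norm at most one. With this $O$, the tuple (3.11) satisfies the first equation of (3.6), and $(\Sigma+E_1+E_2)w=\sigma_Nw-\sigma_Nw=0$. This contradicts Theorem 3.4.

(b) Put $\theta=\sqrt3/2$. Monotonicity gives $F(\theta r,s)<0$. Write $h(x)=M_\perp Q(r,x)=a_0+a_1x+\frac12a_2x^2$, and note that $a_1<1$ by (3.3). By homogeneity, $s_0=\theta x$ satisfies (3.5b) at radius $\theta r$ exactly when

$$\mathcal M\bigl(r,\theta Q(r,x)\bigr)<x,\qquad \theta h'(x)<1. \tag{3.12}$$

If $\theta h'(s)<1$, take $x=s$. Otherwise $a_2>0$, and there is $x\in(0,s]$ with $\theta h'(x)=1$. It suffices to prove the first inequality of (3.12) at this $x$, since a small decrease of $x$ then gives both. By Lemma 3.1(c),

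$$\mathcal M\bigl(r,\theta Q(r,x)\bigr)^2<s^2-h(s)^2+\theta^2h(x)^2 .$$

We therefore need

$$\Delta:=h(s)^2-\theta^2h(x)^2-s^2+x^2\ge0 .$$

This expression is nondecreasing in $a_0\ge0$, so we may take $a_0=0$. Put $b_1=\theta a_1$, $b_2=\theta a_2x$ and $t=s/x\ge1$. Then $b_1,b_2\ge0$ and $b_1+b_2=1$, and

$$\begin{aligned}
\Delta/x^2&=\tfrac43\bigl(b_1t+\tfrac12b_2t^2\bigr)^2-\bigl(b_1+\tfrac12b_2\bigr)^2-(t^2-1)(b_1+b_2)^2\\
&=\tfrac13\Bigl[b_1^2t^2+b_1b_2(4t^3-6t^2+3)+b_2^2\bigl(t^2-\tfrac32\bigr)^2\Bigr].
\end{aligned}$$

Each term is nonnegative for $t\ge1$. Sharpness of the constant is proved in Section 6. ∎

**Remark 3.8.** Using open balls in Definition 2.1 would add only boundary points to the guaranteed region. Suppose that $(r,s)$ is valid in that sense for all $f\in\mathcal F$, and let $r'<r$. The quadratic members of $\mathcal F$ form a compact set, and $\varphi(u)$ depends continuously on $(f,u)$. Thus $|\varphi(u)|\le s''<s$ uniformly over these maps and over $|u|\le r'$. By Theorem 3.4, $(r',s')$ is guaranteed for every $s'\in(s'',s)$.

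## 4. Bifurcations in Hopfield-like Networks

As in [10], consider

$$\dot x=-Cx+pAS(x)+b, \tag{4.1}$$

where $p$ is scalar, $C$ is diagonal, and $S$ acts componentwise with $|S_i'|\le m_1$ and $|S_i''|\le m_2$. Let $(x_\star,p_\star)$ be a singular equilibrium as in Section 2.2. The only column of $G$ that can be nonzero is $g=W^\top AS(x_\star)$, so the norm in (3.1) equals $\sum_ig_i^2/(\sigma_i^2-\lambda)$.

**Lemma 4.1.** *Let $\Lambda=\|W^\top A\|$ and $\bar p=|p_\star|+R_\parallel$, and let $\vartheta$ be the largest norm of a row of $V$. For every $R_\perp$, the bounds (2.2) hold with*

$$K_{uu}=\Lambda(\bar pm_2\vartheta+m_1),\qquad K_{uv}=\Lambda\sqrt{\bar p^2m_2^2\vartheta^2+m_1^2},\qquad K_{vv}=\Lambda\bar pm_2 .$$

*Proof.* Let $\odot$ denote the entrywise product. The Hessian of (4.1) on increments $(h,\pi)$ and $(h',\pi')$ of $(x,p)$ is

$$A\bigl(p\,S''(x)\odot h\odot h'+\pi\,S'(x)\odot h'+\pi'\,S'(x)\odot h\bigr).$$

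Use $|h\odot h'|\le\|h\|_\infty|h'|$, $\|V\alpha\|_\infty\le\vartheta|\alpha|$ and the Cauchy–Schwarz inequality. ∎

### Evaluation for Regular Graphs

Let $A$ be the adjacency matrix of a connected $k$-regular graph, with eigenvalues $k=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. Take $C=dI$ with $d>0$, and $S=\tanh$.

We first treat a biased network. Let the graph be bipartite with $n\ge4$, and let $z\in\{\pm1\}^n$ mark its two sides, so that $Az=-kz$. For $\tau>0$, put

$$x_\star=\tau z,\qquad p_\star=\frac dk\cosh^2\tau,\qquad b=d(\tau+\sinh\tau\cosh\tau)\,z .$$

This is an equilibrium with $J=\frac dk(A-kI)$. Consequently

$$\sigma_1=2d,\qquad \sigma_N=d(1-\lambda_2/k),\qquad \Lambda=k,\qquad \vartheta=n^{-1/2}.$$

Since $AS(x_\star)=-k\tanh(\tau)\,z$, the vector $g$ is a multiple of $\mathbf e_1$, and $M_\parallel=k\sqrt n\tanh\tau$.

**Theorem 4.2.** *Fix $k,d,\tau,R_\parallel,R_\perp$ and consider a sequence of these networks with $n\to\infty$ and $\lambda_2\to k$. Use the constants of Lemma 4.1, and put $r_0=\sigma_1\sigma_N/(M_\parallel K_{vv})$. The supremum of the radii $r$ certified by Theorem 3.3 is*

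$$\bigl(\tfrac{\sqrt3}2+o(1)\bigr)\,r_0 .$$

*The Kantorovich bound (2.4) certifies at most $\frac12r_0$, and (2.3) certifies at most $\frac{\sigma_N}{2\sigma_1}r_0$.*

*Proof.* Write $r=\varrho r_0$ and $s_0=x\sigma_N/K_{vv}$. Condition (3.5b) requires $x<1$. With $Q\ge\frac12K_{vv}s_0^2$ and the lower bound in (3.2), it also requires $\varrho^2<x^2-x^4/4<3/4$.

Conversely, fix $\varrho<\sqrt3/2$, choose $x<1$ with $\varrho^2<x^2-x^4/4$, and take $s=s_0$. The Hessian bounds stay bounded, $K_{vv}$ is constant, $\sigma_N\to0$ and $r/\sigma_N\to0$. Hence

$$Q(r,s_0)=\bigl(\tfrac12x^2+o(1)\bigr)\frac{\sigma_N^2}{K_{vv}},\qquad K_{uv}r+K_{vv}s_0=(x+o(1))\,\sigma_N .$$

The upper bound in (3.2) gives (3.5) for large $n$.

Finally, $s-\frac12M_\perp K_{vv}s^2\le\sigma_N/(2K_{vv})$ for every $s$. The last two claims follow, since $\eta=M_\parallel/\sigma_1$ and $M_\perp M_\parallel=M_\parallel/\sigma_N$. ∎

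On an even cycle, $\sigma_N=2d\sin^2(\pi/n)$ is a double singular value. Theorem 3.3 is then optimal for these data, and its radius exceeds that of (2.3) by a factor of at least $(\sqrt3+o(1))\,n^2/\pi^2$.

The unbiased network studied in [10] has $G=0$, so its data are aligned and the guaranteed region is (2.4). Its structure, however, determines the true domain. The argument is the classical spectral one behind Amann's saddle-point reduction [1]; see [5] for the role of $\lambda_2$ in this model. Let $\Upsilon=\operatorname{diag}(\lambda_n,\dots,\lambda_2)$.

**Proposition 4.3.** *Let $n\ge2$, $b=0$ and $(x_\star,p_\star)=(0,d/k)$, with $R_\parallel$ and $R_\perp$ arbitrary. The pair $(r,s)$ is valid for this network if and only if*

$$r<r_\star:=\min_{i\ge2,\ \lambda_i\ne0}\Bigl|\frac d{\lambda_i}-\frac dk\Bigr|=\frac1{\|\Sigma^{-1}\Upsilon\|}.$$

*Proof.* Choose $A\bar V=\bar V\Upsilon$ and $W=-\bar V$. Then $f=dv-p\Upsilon\bar V^\top\tanh(V\alpha+\bar Vv)$, and $f(u,0)=0$. The zero with $\alpha=0$, $v=0$ and $p=d/\lambda_i$ is singular, so the condition is necessary.

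If $|p-d/k|<r_\star$, then $p\Upsilon\prec dI$. Both $D_vf$ and its average along a segment in $v$ have the form $dI-p\Upsilon Z$, where $Z=\bar V^\top D\bar V$ and $D$ is diagonal with entries in $(0,1]$. This matrix is similar to

$$dI-Z^{1/2}(p\Upsilon)Z^{1/2}\succ d(I-Z)\succeq0,$$

so it is invertible. Hence $v=0$ is the only zero, and it is nonsingular. ∎

The corresponding bound in [10] is $1/(\|\Sigma^{-1}\|\,\|\Upsilon\|)$, which is at most $r_\star$.

## 5. Comparison with Earlier Bounds

### 5.1. Second-Order and Kantorovich Bounds

**Theorem 5.1.**

(a) *Every pair satisfying (2.3) or (2.4) satisfies (3.5).*

(b) *Suppose that $K_{vv}>0$ and the data are not aligned. Disregarding the restrictions $r<R_\parallel$ and $s<R_\perp$, the supremum of $r$ under (3.5) is strictly larger than under (2.4).*

(c) *If $(r,s)$ is guaranteed, then $(r/2,\,s/\sqrt2)$ satisfies (2.4). No larger universal constant can replace $1/2$.*

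*Proof.* (a) If $P(r,s)<0$, the mean value argument in the proof of Theorem 3.7(a) gives $s_0$ with $P(r,s_0)<0$ and $K_{uv}r+K_{vv}s_0<\sigma_N$. Now use $F\le P$.

(b) Here $\eta>0$, so the supremum $r_K$ under (2.4) is finite and positive. The function $P(r_K,\cdot)$ is positive at $0$ and attains the minimum value $0$ at some $s_K>0$. There $K_{uv}r_K+K_{vv}s_K=\sigma_N$. By Lemma 3.1(d), $F(r_K,s_K)<0$. Choose $s=s_0$ slightly below $s_K$, and then $r$ slightly above $r_K$. Both conditions in (3.5) hold.

(c) We have $Q(r/2,s/\sqrt2)\le\frac12Q(r,s)$. By Lemma 3.1(c) and Theorem 3.4,

$$P\bigl(r/2,s/\sqrt2\bigr)\le\tfrac12\bigl(\eta r+M_\perp Q(r,s)\bigr)-\frac s{\sqrt2}\le\frac{F(r,s)}{\sqrt2}<0 .$$

Sharpness is proved in Section 6. ∎

**Remark 5.2.** Validity is unchanged when $f$ is replaced by $Yf$ for an invertible matrix $Y$. After a singular value decomposition of $Y\Sigma$, all the results apply with Hessian bounds for $Yf$. The choice $Y=\Sigma^{-1}$ gives aligned data and recovers the affine-invariant Kantorovich condition [3]. That condition is therefore one member of this family of certificates.

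### 5.2. First-Order Bounds

For a particular $f$, define

$$L_\parallel(r)=\max_{|u|\le r}\|D_uf(u,0)-G\|,\qquad L_\perp(r,s)=\max_{|u|\le r,\ |v|\le s}\|D_vf(u,v)-\Sigma\| .$$

The first-order bound [9, Theorem 3.3] is

$$L_\parallel(r)\,r+L_\perp(r,s)\,s<\sigma_Ns-M_\parallel r. \tag{5.1}$$

It is shown in [10] that neither (5.1) nor (2.3) implies the other in general. Both are covered by using

$$\hat Q(r,s)=\int_0^rL_\parallel(t)\,dt+\int_0^sL_\perp(r,t)\,dt$$

in place of $Q$.

**Theorem 5.3.** *The pair $(r,s)$ is valid for $f$ if, for some $s_0\in(0,s]$,*

$$\mathcal M\bigl(r,\hat Q(r,s)\bigr)<s,\qquad \mathcal M\bigl(r,\hat Q(r,s_0)\bigr)<s_0,\qquad L_\perp(r,s_0)<\sigma_N. \tag{5.2}$$

*Each of (2.3), (2.4), (3.5) and (5.1) implies (5.2).*

*Proof.* The first estimate in (3.4) holds with $\hat Q$, which is convex in $s$ because $L_\perp$ is nondecreasing. As in Theorem 3.3, all zeros in the cylinder have $|v|<s_0$ and are nonsingular. A zero with $u=0$ satisfies $\sigma_N|v|\le L_\perp(r,s_0)|v|$, so $v=0$. Lemma 2.2 gives validity.

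Since $L_\parallel(t)\le K_{uu}t$ and $L_\perp(r,t)\le K_{uv}r+K_{vv}t$, we have $\hat Q\le Q$. Thus (3.5) implies (5.2), and by Theorem 5.1(a) so do (2.3) and (2.4). Finally, $\hat Q(r,s)\le L_\parallel(r)r+L_\perp(r,s)s$. By Lemma 3.1(d), (5.1) implies (5.2) with $s_0=s$. ∎

For the maps $v+u^j$ used in [10] to separate the two families, (5.2) becomes $s>r^j$, which is the true region.

## 6. An Extremal Example

Take $N=2$, $q=m=1$, $p_\star=0$ and $R_\parallel=R_\perp=3$. For $\sigma>1$, let

$$\Sigma=\operatorname{diag}(\sigma,1),\qquad Gu=-\sigma p\,\mathbf e_1,\qquad K_{uu}=K_{uv}=0,\qquad K_{vv}=1 .$$

The suprema of the certified radii $r$ are as follows.

| Certificate | Supremum of $r$ |
|---|---|
| Second-order bound (2.3) | $1/(2\sigma)$ |
| Kantorovich bound (2.4) | $1/2$ |
| Explicit bound (3.5) | at most $\sqrt3/2$, tending to $\sqrt3/2$ as $\sigma\to\infty$ |
| Optimal bound, Theorem 3.4 | at most $1$, tending to $1$ as $\sigma\to\infty$ |

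The first two rows follow from $\max_s(s-s^2/2)=1/2$. By (3.2),

$$r^2+\frac{s^4}4\le\mathcal M\bigl(r,\tfrac12s^2\bigr)^2\le\frac{r^2}{1-\sigma^{-2}}+\frac{s^4}4 .$$

Since (3.5b) requires $s_0<1$, this gives the third row. It also shows that $F(r,s)<0$ forces $r<1$.

For the last row, fix $r<1$ and take $s=\sqrt2$. Then $F(r,s)<0$ for large $\sigma$. Suppose that (3.6) has admissible solutions along a sequence $\sigma\to\infty$. Thus

$$\bigl(\Sigma+\tfrac12E_2\bigr)v=\sigma p\,\mathbf e_1,\qquad (\Sigma+E_2)^\top\ell=0,$$

with $|\ell|=1$, $|p|\le r$ and $\|E_2\|\le|v|\le\sqrt2$. The first component of the first equation gives $v_1-p\to0$. The second equation gives $|\Sigma\ell|\le|v|$ and $\langle\ell,E_2v\rangle=-\langle\ell,\Sigma v\rangle$. Pairing the first equation with $\ell$, we obtain

$$(\sigma\ell_1)^2+\ell_2^2\le|v|^2,\qquad \sigma\ell_1(v_1-2p)+\ell_2v_2=0 .$$

Pass to a subsequence along which $p$ and $v$ converge, $\sigma\ell_1\to t$ and $\ell_2\to\pm1$. In the limit $v_2^2=t^2p^2$, and so

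$$1+t^2\le p^2(1+t^2).$$

This contradicts $|p|\le r<1$. By Theorem 3.4, $(r,\sqrt2)$ is guaranteed for all large $\sigma$.

Comparing the last row with the two above it proves the sharpness statements in Theorems 3.7(b) and 5.1(c).

## Appendix A. Proof of Lemma 3.1

Duality gives

$$\mathcal M(r,\varepsilon)=\max_{|w|=1}\bigl(r|G^\top\Sigma^{-1}w|+\varepsilon|\Sigma^{-1}w|\bigr).$$

Part (a) follows at once. So does (d), since $|\Sigma^{-1}w|=M_\perp$ for a unit vector $w$ exactly when $w\in\mathcal E$.

For (b), let $0<\lambda<\sigma_N^2$, $S=\Sigma^2-\lambda I$ and $\ell=\Sigma^{-1}w$ with $|w|=1$. Then $|S^{1/2}\ell|^2+\lambda|\ell|^2=1$, and the Cauchy–Schwarz inequality gives

$$\bigl(r|G^\top\ell|+\varepsilon|\ell|\bigr)^2\le r^2\|G^\top S^{-1}G\|+\varepsilon^2/\lambda .$$

Thus $\mathcal M^2$ is at most the infimum. If $\varepsilon=0$ or $rG=0$, equality follows by letting $\lambda$ tend to $0$ or to $\sigma_N^2$, respectively.

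In the remaining case we use Petersen's lemma [16]. It states that if $Z$ is symmetric, $X$ and $Y$ are nonzero, and $\ell^\top Z\ell>2|X^\top\ell|\,|Y^\top\ell|$ for all $\ell\ne0$, then $Z\succ\kappa XX^\top+\kappa^{-1}YY^\top$ for some $\kappa>0$.

Let $t>\mathcal M(r,\varepsilon)$. Then $r|G^\top\ell|+\varepsilon|\ell|<t|\Sigma\ell|$ for all $\ell\neq0$. The lemma, with $X=rG$, $Y=\varepsilon I$ and $Z=t^2\Sigma^2-r^2GG^\top-\varepsilon^2I$, yields

$$t^2\Sigma^2\succ(1+\kappa)r^2GG^\top+(1+\kappa^{-1})\varepsilon^2I .$$

Put $\lambda=(1+\kappa^{-1})\varepsilon^2/t^2$. Then $0<\lambda<\sigma_N^2$, and

$$r^2\|G^\top S^{-1}G\|<\frac{t^2}{1+\kappa},\qquad \frac{\varepsilon^2}\lambda=\frac{\kappa t^2}{1+\kappa}.$$

The infimum is therefore below $t^2$, which proves (b).

For (c), subtract $M_\perp^2\varepsilon^2$ inside the infimum in (3.1). The coefficient of $\varepsilon^2$ becomes $\lambda^{-1}-\sigma_N^{-2}>0$. The final assertion follows from $\mathcal M(r,0)=\eta r$. ∎

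## Appendix B. Two Constructions

The first lemma is a special case of the completion theorem in [2].

**Lemma B.1.** *Let $\kappa\ge0$ and $\ell,v,x,z\in\mathbb R^N$ with $|\ell|=1$. A matrix $E$ with $\|E\|\le\kappa$, $Ev=x$ and $E^\top\ell=z$ exists if and only if*

$$|x|\le\kappa|v|,\qquad |z|\le\kappa,\qquad \langle\ell,x\rangle=\langle z,v\rangle .$$

*Proof.* Necessity is clear. If $v=0$ or $\kappa=0$, take $E=\ell z^\top$. Otherwise rescale so that $\kappa=|v|=1$. Put $\gamma=\langle\ell,x\rangle$ and $\gamma'=\sqrt{1-\gamma^2}$. Write $x=\gamma\ell+\gamma'x'$ and $z=\gamma v+\gamma'z'$, with $x'\perp\ell$, $z'\perp v$ and $|x'|,|z'|\le1$. Then

$$E=\begin{bmatrix}\ell&x'\end{bmatrix}\begin{bmatrix}\gamma&\gamma'\\ \gamma'&-\gamma\end{bmatrix}\begin{bmatrix}v&z'\end{bmatrix}^\top$$

is a product of three matrices of norm at most one, and it has the required actions. ∎

**Lemma B.2.** *For every admissible tuple there are a polynomial $f\in\mathcal F$ of degree at most two and a point $\hat u$ with $|\hat u|=r$ such that*

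$$f(\hat u,v)=Gu+e+\bigl(\Sigma+E_1+\tfrac12E_2\bigr)v,\qquad D_vf(\hat u,v)=\Sigma+E_1+E_2 .$$

*Proof.* The first $q\ge1$ columns of $G$ vanish. We can therefore change the $\alpha$-component of $u$ to obtain $\hat u$ with $|\hat u|=r$ and $G\hat u=Gu$.

If $v=0$, then $E_2=0$ and we put $H=0$. Otherwise let $\hat v=v/|v|$ and define the symmetric bilinear map

$$H[h,h']=\frac1{|v|}\,E_2\bigl(\langle\hat v,h\rangle h'+\langle\hat v,h'\rangle h-\langle h,h'\rangle\hat v\bigr).$$

Then $H[v,\cdot]=E_2$. Since $\bigl|2\langle\hat v,h\rangle h-|h|^2\hat v\bigr|=|h|^2$, we have $|H[h,h]|\le K_{vv}|h|^2$. Polarisation gives $\|H\|\le K_{vv}$.

With $t(u')=\langle\hat u,u'\rangle/r^2$, set

$$f(u',v')=Gu'+\Sigma v'+t(u')^2e+t(u')E_1v'+\tfrac12H[v',v'].$$

This map satisfies (2.1). Its Hessian blocks have norms $2|e|/r^2$, $\|E_1\|/r$ and $\|H\|$, so it satisfies (2.2). The two identities follow from $t(\hat u)=1$. ∎
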